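# Convergence of Preconditioned Stochastic Optimization via Record Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned stochastic methods such as Shampoo are routinely applied to losses that are neither smooth nor convex. Li, Ding, Toh and Zhou showed that bounded iterates of such methods approach the stationary set of a Lipschitz, Whitney stratifiable loss. Their argument passes to a differential inclusion and then invokes a general Lyapunov theorem. We give a short proof that stays in discrete time. It considers *record points*: cluster points at which the loss is, in the limit, at least as large as it was during a preceding stretch of time. Comparing two record points in one suitably chosen stratum shows that every record point is stationary, and Sard's theorem finishes the proof. No interpolated curve, compactness in function spaces, or chain rule along curves is needed. The preconditioner may depend on the current noise.

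## 1. Introduction

Shampoo [10] multiplies each stochastic gradient by a matrix built from the gradients seen so far. Li, Ding, Toh and Zhou [13] designed a 4-bit version and analyzed it through the abstract iteration

$$x_{k+1}=x_k-\eta_kH_kg_k. \tag{1}$$

For smooth losses they obtain an $O(1/\sqrt T)$ rate by the usual descent argument. Their deeper result, [13, Theorem 5.2], covers nonsmooth losses such as those of ReLU networks. It states that bounded iterates approach the set of Clarke stationary points.

The proof of that result follows Davis, Drusvyatskiy, Kakade and Lee [5]. With its citations unfolded, it has four stages. The iterates are interpolated, and limit curves are extracted by the Arzelà–Ascoli theorem. A weak compactness argument shows that these curves solve a differential inclusion. An almost-everywhere chain rule shows that the loss decreases along them. Finally, a non-escape argument and Sard's theorem carry the decrease back to the iterates.

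We show that the curves are unnecessary. The geometry gives a first-order expansion of the loss between two nearby points of the same stratum, so it suffices to find one suitable pair of cluster points.

**Contribution.**

- We introduce **record points** and prove that they are stationary. The new step is to choose a neighborhood whose record points occupy the fewest strata. This yields two record points in one stratum, and one expansion replaces the chain rule.
- We deduce the **nonsmooth convergence theorem** of [13], together with convergence of the loss values. The only outside results used are martingale convergence, the classical Sard theorem, and basic properties of the Clarke subdifferential.
- We identify **two hypotheses that are implicit in [13]** and show by examples that neither can be dropped. For completeness, we also prove the smooth rate.

## 2. Related Work

**Continuous-Time Arguments.** The closest work is [5], which treats $H_k=I$ and builds on [1, 6]. Its geometric input is the projection formula of Bolte, Daniilidis, Lewis and Shiota [2]. We use the same formula and its Sard-type corollary, and reprove both as Proposition 3.1. Bolte, Pauwels and Ríos-Zertuche [3] give another approach to the noiseless method, based on closed measures. It also relies on the chain rule along curves.

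**Discrete-Time Arguments.** Studying how iterates cross a level of the loss is an old idea. It underlies Nurminskii's technique [14] and the non-escape argument in [5, Section 3.3], and our Proposition 5.2 is a small instance of it. Ermoliev and Norkin [7] use this technique, with averaged subgradients, for generalized differentiable functions. That class requires $f(y)-f(z)=\langle v,y-z\rangle+o(\|y-z\|)$ for all $y\to z$ and $v\in\partial f(y)$. It excludes some functions covered here, such as $x\sin\log|x|$.

Lai and Song [12] and Chzhen and Schechtman [4] track noiseless iterates from stratum to stratum. They obtain convergence of the iterates and, in [4], rates, using the much stronger Lipschitz stratifications. To our knowledge, the extremal argument behind Proposition 5.3 is new.

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. In (1), the step sizes $\eta_k>0$ are deterministic and the matrices $H_k$ are symmetric positive definite. The history through step $k$ is $\mathcal F_k$, and the elapsed time is $t_k=\sum_{i<k}\eta_i$.

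### 3.1. Clarke Subdifferential

For an $\ell$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, the set $\partial f(z)$ is the convex hull of all limits of gradients $\nabla f(z_i)$ at differentiability points $z_i\to z$. It is a nonempty compact convex subset of $\ell\mathbb B$. It is also upper semicontinuous: for each $\delta>0$, we have $\partial f(x)\subset\partial f(z)+\delta\mathbb B$ for all $x$ near $z$ [8]. Hence the stationary set $\Omega=\{x:0\in\partial f(x)\}$ is closed.

### 3.2. Whitney Stratifiable Functions

The function $f$ is *$C^p$-Whitney stratifiable*, for $p\ge1$, if its graph is partitioned into finitely many embedded $C^p$ submanifolds, called strata, with the following property. If points $q_i$ of one stratum converge to $q$, and normal vectors to that stratum at $q_i$ converge to $w$, then $w$ is normal at $q$ to the stratum containing $q$. The frontier condition imposed in [5, 13] will not be needed.

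We say that $x$ lies in a stratum when $(x,f(x))$ does. Submanifolds are locally closed and $f$ is continuous. So, viewing a stratum $S$ as a subset of $\mathbb R^d$, each $z\in S$ has an open neighborhood $V$ such that $V\setminus S$ is open.

**Proposition 3.1** ([2]). *Let $f$ be Lipschitz and $C^1$-Whitney stratifiable.*

**a)** *As $y\to z$ within the stratum of $z$, uniformly in $v\in\partial f(z)$,*
$$f(y)-f(z)=\langle v,y-z\rangle+o(\|y-z\|).$$

**b)** *If the strata are $C^d$, then $f(\Omega)$ has measure zero.*

## 4. Discrete-Time Analysis via Record Points

For $\tau>0$, let $I(n,\tau)=\{k\le n:\ t_n-t_k\le\tau\}$ be the window of duration $\tau$ that ends at step $n$.

**Definition 4.1.** A point $z$ is a *record point* if there are $\tau>0$ and indices $n_j\to\infty$ such that

$$x_{n_j}\to z\qquad\text{and}\qquad\max_{k\in I(n_j,\tau)}f(x_k)\to f(z). \tag{2}$$

Property (2) persists when we decrease $\tau$ or pass to a subsequence.

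Record points arise in two ways. If the loss repeatedly climbs across a level, its first passages produce one. If the loss is asymptotically constant on a sequence of windows, their midpoints produce one.

We use this alternative twice. Applied to the windows in (2), it gives a second record point $y$ shortly before $z$, with $f(y)\le f(z)$. This is impossible if $z$ is nonstationary and $y$ lies in its stratum. Applied to the whole sequence, the alternative then gives the convergence theorem.

## 5. Theoretical Analysis

Assumptions and theorems are numbered as in [13]. All proofs are in Appendix A.

### 5.1. Smooth Nonconvex Loss

**Assumption 5.1.**

**a)** The gradient $\nabla f$ is $L$-Lipschitz, and $\bar f=\inf f$ is finite.

**b)** $\mathbb E[g_k\mid\mathcal F_{k-1}]=\nabla f(x_k)$ and $\mathbb E[\|g_k-\nabla f(x_k)\|^2\mid\mathcal F_{k-1}]\le\sigma^2(1+\|\nabla f(x_k)\|^2)$.

**c)** $H_k$ is $\mathcal F_{k-1}$-measurable, and $\lambda I\preceq H_k\preceq\Lambda I$ for constants $0<\lambda\le\Lambda$.

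The measurability in c) is used tacitly in [13] when expectations are taken. Without it the result is false (Appendix B.1).

**Theorem 5.1.** *Under Assumption 5.1, take $\eta_k=c/\sqrt{T+1}$ with $0<c\le\lambda/(L(1+\sigma^2)\Lambda^2)$. If $\bar x_T$ is drawn uniformly from $x_0,\dots,x_T$, then*

$$\mathbb E\|\nabla f(\bar x_T)\|^2\le\frac{2(f(x_0)-\bar f)+c^2L\sigma^2\Lambda^2}{c\lambda\sqrt{T+1}}.$$

This implies the bound in [13]. The proof is the standard one of Ghadimi and Lan [9], and we claim no new idea for it.

### 5.2. Nonsmooth Nonconvex Loss

Now let $g_k=d_k+\xi_k$, where $d_k\in\partial f(x_k)$.

**Assumption 5.2.**

**a)** The function $f$ is $\ell$-Lipschitz and $C^d$-Whitney stratifiable. More generally, $C^1$ strata suffice if $f(\Omega)$ contains no interval.

**b)** $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2$.

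**c)** We have $\|H_k\|\le M$ for all $k$. Whenever a subsequence $x_{k_j}$ converges, the averages $\frac1N\sum_{j=1}^NH_{k_j}$ converge to a positive definite matrix.

These are the hypotheses of [13], where the order of smoothness of the strata is left unspecified. The proof there ends by applying [5, Theorem 3.2], which requires that $f(\Omega)$ contain no interval, and [5] secures this with $C^d$ strata. Part a) records that requirement. Without it the theorem fails (Appendix B.2). In c), the limit may depend on the subsequence, and $H_k$ may depend on $\xi_k$, as it does in Shampoo.

In the next three propositions, Assumption 5.2 holds, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Their conclusions hold almost surely on the event that $\{x_k\}$ is bounded.

**Proposition 5.1** (Increments).

**a)** *With $C=M(\ell+\sigma)$, we have $\|x_n-x_m\|\le C(t_n-t_m)+o(1)$ as $m\to\infty$, uniformly in $n\ge m$.*

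**b)** *For each cluster point $z$ there is a matrix $H\succ0$ with the following property. For every $\varepsilon>0$ there is $\tau>0$ such that, if*
$$m_j\to\infty,\qquad x_{m_j}\to y,\qquad x_{n_j}\to z,\qquad t_{n_j}-t_{m_j}\to s\in(0,\tau], \tag{3}$$
*then $\|y-z-sHv\|\le\varepsilon s$ for some $v\in\partial f(z)$.*

**Proposition 5.2** (First passage). *Let $k_j<n_j$, $k_j\to\infty$ and $\lim f(x_{k_j})<c<\lim f(x_{n_j})$. Along a subsequence, there are $m_j\in(k_j,n_j]$ such that $x_{m_j}$ converges to a record point $y$ with $f(y)=c$.*

**Proposition 5.3.** *Every record point is stationary.*

The main theorem follows from these in a few lines.

**Theorem 5.2.** *Let Assumption 5.2 hold, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Almost surely on the event that $\{x_k\}$ is bounded, $f(x_k)$ converges and*

$$\lim_{k\to\infty}\operatorname{dist}(x_k,\Omega)=0.$$

## 6. Conclusion

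Convergence of preconditioned stochastic subgradient descent on a stratifiable loss reduces to comparing two record points in one stratum. Every compactness argument in the proof takes place in finite dimensions.

**Limitations.** (a) As in [13], the nonsmooth result gives no rate and assumes bounded iterates. (b) The conditions on $H_k$ remain hypotheses, and we do not verify them for any particular quantizer.

## References

[1] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[2] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[3] J. Bolte, E. Pauwels and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

[4] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

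[5] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020. arXiv:1804.07795.

[6] J. C. Duchi and F. Ruan. Stochastic methods for composite and weakly convex optimization problems. *SIAM J. Optim.* 28, 2018.

[7] Yu. M. Ermoliev and V. I. Norkin. Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. *Cybernet. Systems Anal.* 34, 1998.

[8] F. H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, 1990.

[9] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

[10] V. Gupta, T. Koren and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[11] P. Hajłasz. Whitney's example by way of Assouad's embedding. *Proc. Amer. Math. Soc.* 131, 2003.

[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

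[13] J. Li, K. Ding, K.-C. Toh and P. Zhou. Memory-efficient 4-bit preconditioned stochastic optimization. arXiv:2412.10663, 2024.

[14] E. A. Nurminskii. *Numerical Methods for Solving Deterministic and Stochastic Minimax Problems* (in Russian). Naukova Dumka, 1979.

[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[16] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.

[17] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## A. Proofs in Theoretical Analysis

### A.1. Smooth Nonconvex Loss

**Proof of Theorem 5.1.** Put $\eta=\eta_k\le c$ and $a_k=\|\nabla f(x_k)\|^2$. By $L$-smoothness and Assumption 5.1,

$$\begin{aligned}\mathbb E[f(x_{k+1})\mid\mathcal F_{k-1}]-f(x_k)&\le-\eta\lambda a_k+\tfrac12L\eta^2\Lambda^2\big((1+\sigma^2)a_k+\sigma^2\big)\\&\le-\tfrac12\eta\lambda a_k+\tfrac12L\eta^2\Lambda^2\sigma^2.\end{aligned}$$

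Take expectations, sum over $0\le k\le T$, and divide by $\frac12\eta\lambda(T+1)$. ∎

### A.2. Nonsmooth Nonconvex Loss

**Proof of Proposition 3.1.** If $f$ is differentiable at $x$, then $(\nabla f(x),-1)$ is orthogonal at $(x,f(x))$ to every $C^1$ curve in the graph. It is therefore normal to the stratum there. Pass to limits, using a subsequence within one stratum, and take convex combinations. This shows that $(v,-1)$ is normal to the stratum at $(z,f(z))$ for every $v\in\partial f(z)$.

a) The chord $(y-z,f(y)-f(z))$ of a $C^1$ submanifold has normal component of smaller order than its length, and its length is $O(\|y-z\|)$. Take its inner product with $(v,-1)$.

b) Taking $v=0$ shows that each $z\in\Omega$ gives a critical point of the last coordinate restricted to its stratum. Sard's theorem [16] says that a real $C^d$ function on a $C^d$ manifold of dimension at most $d$ has a null set of critical values. Apply it to each stratum. ∎

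**Proof of Proposition 5.1.** The partial sums of $\sum\eta_k\xi_k$ and of $\sum\eta_k(\|\xi_k\|-\mathbb E[\|\xi_k\|\mid\mathcal F_{k-1}])$ are martingales bounded in $L^2$, so they converge almost surely. Also $\|d_k\|\le\ell$ and $\mathbb E[\|\xi_k\|\mid\mathcal F_{k-1}]\le\sigma$. Hence, as $m\to\infty$ and uniformly in $n\ge m$,

$$\sum_{k=m}^{n-1}\eta_k\xi_k=o(1),\qquad\sum_{k=m}^{n-1}\eta_k\|g_k\|\le(\ell+\sigma)(t_n-t_m)+o(1). \tag{4}$$

For the rest of Appendix A.2, fix a bounded sample path satisfying (4). Part a) follows from (1) and (4).

For b), the bounded sequence $(x_k,H_k)$ has exactly one cluster point of the form $(z,H)$. Indeed, if there were two, we could alternate sufficiently long blocks from the two corresponding subsequences. The iterates would still tend to $z$ while the averages of the matrices oscillated, contrary to Assumption 5.2c). The same assumption gives $H\succ0$.

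Let $\delta=\varepsilon/(M+\ell+\sigma)$. By this uniqueness and upper semicontinuity, there is $r>0$ such that

$$\|H_k-H\|\le\delta\qquad\text{and}\qquad d_k\in\partial f(z)+\delta\mathbb B$$

for all large $k$ with $\|x_k-z\|\le r$. Choose $\tau$ with $C\tau<r$, and suppose (3) holds. By a), both relations hold for all $k\in[m_j,n_j)$ once $j$ is large. Summing (1) over these $k$ gives

$$x_{m_j}-x_{n_j}=H\sum\eta_kd_k+H\sum\eta_k\xi_k+\sum\eta_k(H_k-H)g_k.$$

By convexity, the first term lies in $(t_{n_j}-t_{m_j})H(\partial f(z)+\delta\mathbb B)$. By (4), the second tends to zero and the third has norm at most $\delta(\ell+\sigma)s+o(1)$. In the limit,
$$\operatorname{dist}\big(y-z,\ sH\partial f(z)\big)\le(M+\ell+\sigma)\delta s=\varepsilon s.\qquad∎$$

**Proof of Proposition 5.2.** For large $j$, let $m_j\in(k_j,n_j]$ be the first index after $k_j$ with $f(x_{m_j})\ge c$. Proposition 5.1a) and $\eta_k\to0$ give $x_{k+1}-x_k\to0$, so $f(x_{m_j})\to c$. The same estimate gives

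$$\ell C\liminf_j(t_{m_j}-t_{k_j})\ge c-\lim_jf(x_{k_j})>0.$$

Thus, for some $\tau>0$ and all large $j$, the window $I(m_j,\tau)$ lies in $(k_j,m_j]$. On that window, $f(x_k)$ is largest at $k=m_j$. Any subsequential limit of $x_{m_j}$ is therefore a record point with value $c$. ∎

**Proof of Proposition 5.3.** Suppose some record point lies outside the closed set $\Omega$.

*Step 1: isolate one stratum.* Among the open sets $U\subset\mathbb R^d\setminus\Omega$ that contain a record point, choose one whose record points occupy the fewest strata. Take a record point $z\in U$, and let $S$ be its stratum. Shrink $U$ around $z$ so that $U\setminus S$ is open. The record points in $U\setminus S$ occupy fewer strata than the minimum, so there are none. Hence every record point in $U$ lies in $S$.

*Step 2: find an earlier record point.* Let $n_j$ be as in (2), and let $\tau>0$ be any duration small enough for (2) to hold. We claim that, along a subsequence, (3) holds for some record point $y$ with $f(y)\le f(z)$. Pass to a subsequence on which

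$$\min_{k\in I(n_j,\tau)}f(x_k)\to a\le f(z).$$

The indices in these windows tend to infinity because $t_{n_j}\to\infty$.

- If $a<f(z)$, apply Proposition 5.2 with $k_j$ a minimizing index and $a<c<f(z)$. It gives a record point $y=\lim x_{m_j}$ with $f(y)=c$. Along a further subsequence, $t_{n_j}-t_{m_j}\to s\le\tau$. Since $y\ne z$, Proposition 5.1a) forces $s>0$.
- If $a=f(z)$, then $f(x_k)\to f(z)$ uniformly on the windows. Since $\eta_k\to0$, we can choose $m_j$ with $t_{n_j}-t_{m_j}\to s=\tau/2$. Along a subsequence, $x_{m_j}\to y$. For large $j$ we have $I(m_j,\tau/4)\subset I(n_j,\tau)$, so $y$ is a record point with $f(y)=f(z)$.

*Step 3: compare the two points.* Let $\tau\downarrow0$, keeping $z$ and its matrix $H$ fixed. Proposition 5.1b) gives $y-z=sHv+o(s)$, where $y$, $s$ and $v\in\partial f(z)$ depend on $\tau$. In particular, $y\in U$ for small $\tau$, and so $y\in S$ by Step 1. Proposition 3.1a) now yields

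$$0\ge\frac{f(y)-f(z)}s=\langle v,Hv\rangle+o(1)\ge\lambda_{\min}(H)\operatorname{dist}(0,\partial f(z))^2+o(1).$$

This contradicts $z\notin\Omega$. ∎

**Proof of Theorem 5.2.** By Propositions 5.2 and 5.3, every number strictly between $\liminf f(x_k)$ and $\limsup f(x_k)$ belongs to $f(\Omega)$. That set contains no interval, by Assumption 5.2a) and Proposition 3.1b). So $f(x_k)$ converges. Every cluster point then satisfies (2), and lies in $\Omega$ by Proposition 5.3. Since $\{x_k\}$ is bounded, $\operatorname{dist}(x_k,\Omega)\to0$. ∎

## B. Examples on the Assumptions

These examples are not used in the proofs above.

### B.1. Noise-Dependent Preconditioners in Theorem 5.1

Let $f(x)=x^2/2$, $g_k=x_k+\xi_k$ and $H_k=2+\xi_k$, where the $\xi_k$ are independent uniform signs. All of Assumption 5.1 holds except the measurability of $H_k$. We have $\mathbb E[H_kg_k\mid\mathcal F_{k-1}]=2x_k+1$. Starting at $x_0=-1/2$ therefore gives $\mathbb Ex_k=-1/2$ for all $k$. Hence $\mathbb E|f'(\bar x_T)|^2\ge1/4$ for every $T$.

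### B.2. Smoothness of the Strata in Theorem 5.2

Fix an integer $p\ge1$. We show that $C^p$ strata alone do not suffice in all dimensions.

**The Loss.** On some Euclidean space there is a $C^p$ function $w$ that is nonconstant on an arc $A$ of critical points [11, 17]. Pass to a subarc, normalize, and apply a cutoff. Then $w$ has compact support, and the endpoints of $A$ satisfy $w(a)=0$ and $w(b)=1$. Set

$$f(u,\theta)=w(u)\sin^2\theta.$$

This function is $\ell$-Lipschitz for some $\ell$, and its graph is a single $C^p$ stratum. We have $\nabla f(b,\theta)=(0,\sin2\theta)$. The gradient vanishes on the path

$$\Gamma=(A\times\{0\})\cup(\{a\}\times[0,\pi/2])\cup(A\times\{\pi/2\}),$$

which joins $(b,0)$ to $(b,\pi/2)$.

**A Deterministic Cycle.** Let $\eta_k=1/(k+2)$, and build a sequence $y_k$ in rounds $j=2,3,\dots$. Round $j$ starts at a point $(b,\theta)$ with $0<\theta\le1/j$. It first follows a polygonal path within distance $2/j$ of $\Gamma$ to $(b,\pi/2-1/j)$, in steps of length $\eta_k/j$ that are shortened at vertices. It then takes exact gradient steps until $\theta\le1/(j+1)$. Both phases end because $\sum\eta_k=\infty$. The sequence is bounded, clusters at the nonstationary point $(b,\pi/4)$, and satisfies

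$$y_{k+1}=y_k-\eta_k(\nabla f(y_k)+e_k),\qquad e_k\to0.$$

**Realizing the Cycle by (1).** Put $K=2\ell+1+\sup_k\|e_k\|$ and $R=\ell+2K$. Take a unit vector $\nu$ and independent uniform signs $\epsilon_k$. Define

$$\xi_k=R\epsilon_k\nu,\qquad\rho_0=0,\qquad\rho_{k+1}=\rho_k-\eta_k(\tanh\rho_k+R\epsilon_k),\qquad x_k=y_k+\rho_k\nu.$$

Then
$$\mathbb E[\rho_{k+1}^2\mid\mathcal F_{k-1}]\le\rho_k^2-2\eta_k\rho_k\tanh\rho_k+(1+R^2)\eta_k^2.$$
By almost-supermartingale convergence [15], almost surely $\rho_k^2$ converges and $\sum\eta_k\rho_k\tanh\rho_k<\infty$. Hence $\rho_k\to0$.

With $g_k=\nabla f(x_k)+\xi_k$, we have $x_{k+1}=x_k-\eta_k(g_k+q_k)$, where

$$q_k=\nabla f(y_k)-\nabla f(x_k)+e_k+(\tanh\rho_k)\nu\to0,\qquad\|q_k\|\le K\le\tfrac12\|g_k\|.$$

Let $P_k$ be a reflection, or the identity, that maps the direction of $g_k$ to that of $q_k$; take $P_k=I$ if $q_k=0$. Set $H_k=I+(\|q_k\|/\|g_k\|)P_k$. Then (1) holds, $\frac12I\preceq H_k\preceq\frac32I$, and $H_k\to I$. Thus Assumption 5.2b) and c) hold. Yet almost surely $\{x_k\}$ is bounded and clusters at $(b,\pi/4)\notin\Omega$.
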